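# Indian Buffets with Dependent Dishes: A Characterization of Power-law Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable-beta Indian buffet process obeys Heaps' law and Zipf's law, but its features are independent given their frequencies. We determine exactly when these laws hold for an arbitrary infinitely exchangeable binary matrix with finitely many ones in each row. Suppose that, for a single $m$, the proportion of features seen exactly $m$ times converges almost surely to a limit strictly between 0 and 1. We show that the matrix then has the stable-beta Zipf law, obeys Heaps' law up to a slowly varying factor, and asymptotically has the stable-beta posterior and prediction rule, on average over the features with a given count. We give necessary and sufficient conditions for this in terms of the feature frequencies and the law of the row sums. For iid rows we also settle convergence in probability, and prove that a nonconstant limit law for the rescaled number of features forces the row sums to have a regularly varying tail.

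## 1 Introduction

The Indian buffet process (IBP) is a prior on binary matrices whose rows are pictured as customers and whose columns as dishes [1]. Teh and Görür [2] introduced the stable-beta IBP, which has a mass $\alpha$, a concentration $c$ and a stability exponent $\sigma$. Let $K_n$ be the number of dishes tried by the first $n$ customers, and $K_{n,m}$ the number tried by exactly $m$ of them. For $0<\sigma<1$ the process has three characteristic properties [2, 3]:

- *Heaps' law.* $K_n$ grows like $n^\sigma$.
- *Zipf's law.* $K_{n,m}/K_n$ converges to
$$\zeta_m(\sigma)=\frac{\sigma(1-\sigma)(2-\sigma)\cdots(m-1-\sigma)}{m!}\asymp m^{-1-\sigma}.\tag{1}$$
- *Discounting.* The frequency of a dish tried $m$ times has a $\mathrm{Beta}(m-\sigma,\,n-m+c+\sigma)$ posterior, so the next customer tries it with probability $(m-\sigma)/(n+c)$.

Teh and Görür found that these power laws describe the occurrence of words in documents well. Their model treats dishes as conditionally independent, however, and words are far from independent. This raises two questions. When do the three properties survive dependence? And what other limits can dependence produce?

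In this paper we answer these questions assuming only that customers are exchangeable and try finitely many dishes. Dependence produces no other almost sure limit for the proportions. If just one proportion $K_{n,m}/K_n$ has a limit in $(0,1)$, then all three properties follow, the first up to a slowly varying factor and the third asymptotically and on average over dishes. We also find exactly when this happens. For example, if customers are iid and $0<\sigma<1$, then $K_n\sim Cn^\sigma$ almost surely if and only if every dish that occurs has positive frequency and

$$p_k\sim\Big(\frac{C}{\Gamma(1-\sigma)\,k}\Big)^{1/\sigma},\qquad \mathbb E\,N^{1/\sigma}<\infty.\tag{2}$$

Here $p_k$ is the $k$th largest frequency and $N$ is the number of dishes one customer tries. Dependence does allow $K_n$ to have a random limit in distribution even for iid customers. We show that this too forces a power law, now for $N$.

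The closest earlier results concern partitions, where each customer takes one dish. Karlin [4] derived the laws of Heaps and Zipf from regularly varying frequencies, and converse results appear in [5, 6]. Schweinsberg [7] showed that Heaps' law in probability implies Zipf's law in probability. For features, these power laws were derived for conditionally independent dishes in [3, 8]. General exchangeable feature allocations are described in [9], particular dependent models are studied in [10, 11], and samples of random edges or sets are studied in [12, 13]. We know of no earlier necessary and sufficient conditions under unrestricted dependence.

Our approach is to delete customers at random. A stable proportion turns out to exclude customers who hold a positive share of the rare dishes. This gives a law of large numbers with no moment assumption, and then a differential equation for the growth of $K_n$. The invariance of (1) under thinning is known [14], and our analysis of the equation is in the spirit of the Mercerian theorem of Drasin and Shea [15]. For random limits we adapt an inequality of Hoffmann-Jørgensen [16].

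Section 2 gives the setting. Section 3 contains the main theorems, with one implication deferred to the appendix. Section 4 applies them to word occurrence models, and Section 5 discusses their limits.

## 2 Exchangeable Feature Allocations

Let $Z_1,Z_2,\dots$ be an exchangeable sequence of finite subsets of a standard Borel space $\Theta$. We call $Z_i$ the *plate* of customer $i$. By de Finetti's theorem the plates are iid given a directing measure. Except in Corollary 5 we condition on this measure, so that the plates are iid, and we assume that they are not almost surely empty. The dishes on a plate may be dependent in any way.

Write $m_n(\theta)=\#\{i\le n:\theta\in Z_i\}$ and $N_i=|Z_i|$, let $N$ have the law of $N_1$, and put

$$p(\theta)=\mathbb P(\theta\in Z_1),\qquad b(t)=\#\{\theta:p(\theta)>1/t\},\qquad G(y)=\mathbb P(N>y).$$

We write $b_n=b(n)$ and set $0/0=0$. Since plates are finite, Fatou's lemma shows that $b(t)$ is finite. Dishes with $p(\theta)=0$ are called *dust*. Almost surely no such dish occurs twice, so if dust occurs at all then $\liminf K_n/n>0$.

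We write $a\in\mathrm{RV}_\sigma$ if $a(\lambda t)/a(t)\to\lambda^\sigma$ as $t\to\infty$ for all $\lambda>0$. Sequences are extended by $a(t)=a_{\lfloor t\rfloor}$. We use the following facts from [17, Chapter 1]. In the first three, $a\in\mathrm{RV}_\sigma$ is a positive sequence and $0<\sigma<1$.

- *Potter's bound.* For $\sigma'<\sigma$ we have $a_i/a_n\le C(i/n)^{\sigma'}$ for $1\le i\le n$.
- *Karamata's theorem.* $\int_0^xa(1/y)\,dy\sim xa(1/x)/(1-\sigma)$ as $x\to0$.
- *The Tauberian theorem.* If $b$ is monotone and $t\int_0^\infty e^{-tx}b(1/x)\,dx\sim a(t)$, then $b(t)\sim a(t)/\Gamma(1-\sigma)$.
- *Characterization and inversion.* If $G(\lambda y)/G(y)$ has a finite positive limit for all but countably many $\lambda>0$, then $G\in\mathrm{RV}_{-\tau}$ for some $\tau\ge0$. If also $\tau>0$ and $nG(a_n)$ has a finite positive limit, then $a\in\mathrm{RV}_{1/\tau}$.

In particular, suppose that $b=O(a)$ with $a\in\mathrm{RV}_\sigma$ and $0<\sigma<1$. Then for each $y>0$,

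$$n\sum_{p(\theta)\le y/n}p(\theta)\le n\int_0^{y/n}b(1/x)\,dx\le (Cy^{1-\sigma}+o(1))\,a_n,\tag{3}$$

with $C$ independent of $y$. We need two further lemmas.

**Lemma 1.** *Let $Y_n,Y_n'$ be independent nonnegative variables with a common law and median $a_n$. If $Y_n/Y_n'\to1$ in probability, then $Y_n/a_n\to1$ in probability.*

*Proof.* We have $\frac12\mathbb P(Y_n>(1+\varepsilon)a_n)\le\mathbb P(Y_n>(1+\varepsilon)Y_n')\to0$. The lower tail is treated in the same way. ∎

**Lemma 2.** *Suppose that $K_n/a_n$ converges in law to a finite $X$ that is not identically zero, where $a\in\mathrm{RV}_\sigma$ and $0<\sigma<1$. Then there is no dust, $K_n/a_n$ is uniformly integrable, and $b_n\sim a_n\,\mathbb EX/\Gamma(1-\sigma)$.*

*Proof.* Dust is excluded because $a_n=o(n)$. A dish with $p(\theta)>1/n$ is missed by $n$ customers with probability at most $1/e$. Markov's inequality gives $\mathbb P(K_n\ge b_n/2)\ge1-2/e$, so tightness implies $b=O(a)$.

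Now $K_n$ is at most $b(n/\varepsilon)$ plus the number of tried dishes with $p(\theta)\le\varepsilon/n$. By (3) the latter has mean at most $(C\varepsilon^{1-\sigma}+o(1))a_n$. This proves uniform integrability, so $\mathbb EK_n\sim a_n\mathbb EX$.

Finally, $0\le e^{-np}-(1-p)^n\le p$ and $\sum_\theta p(\theta)<\infty$. Hence

$$\mathbb EK_n+O(1)=\sum_\theta(1-e^{-np(\theta)})=n\int_0^\infty e^{-nx}b(1/x)\,dx.$$

The middle expression is monotone in real $n$, so the Tauberian theorem applies. ∎

## 3 The Stable-beta Class

Our main theorem has two forms. In the *weak form* every limit of random variables is in probability. In the *strong form* every such limit is almost sure.

**Theorem 3.** *For iid finite plates, the following are equivalent, in either form.*

1. *For some $m\ge1$ and some constant $q\in(0,1)$, $K_{n,m}/K_n\to q$.*
2. *(Zipf's law.) For some $\sigma\in(0,1)$, $K_{n,m}/K_n\to\zeta_m(\sigma)$ for every $m\ge1$.*
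3. *(Heaps' law.) For some $\sigma\in(0,1)$, $K_{\lfloor\lambda n\rfloor}/K_n\to\lambda^\sigma$ for every $\lambda>0$.*
4. *There is no dust, $b\in\mathrm{RV}_\sigma$ for some $\sigma\in(0,1)$, and*
$$nG(b_n)\to0\quad\text{(weak form)},\qquad\qquad \sum_nG(b_n)<\infty\quad\text{(strong form)}.$$

*The exponent $\sigma$ is the same throughout, and $K_n/b_n\to\Gamma(1-\sigma)$.*

Criterion (2) is the case where $b_n$ is asymptotic to a multiple of $n^\sigma$.

Clearly statement 2 implies statement 1. Section 3.2 proves the weak form of $1\Rightarrow3$. Section 3.3 proves the weak form of $3\Rightarrow4$ and the strong forms of $1\Rightarrow4$ and $3\Rightarrow4$. The appendix derives statements 2 and 3 and the limit of $K_n/b_n$ from statement 4.

### 3.1 Posterior and Predictive Behavior

Discounting holds throughout the class. The next result is also proved in the appendix.

**Theorem 4.** *Under the conditions of Theorem 3, in the same form, for all $m\ge1$ and $y>0$,*

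$$\frac{\#\{\theta:m_n(\theta)=m,\ np(\theta)\le y\}}{K_{n,m}}\to\int_0^y\frac{x^{m-\sigma-1}e^{-x}}{\Gamma(m-\sigma)}\,dx,\tag{4}$$

$$\frac n{K_{n,m}}\sum_{m_n(\theta)=m}p(\theta)\to m-\sigma,\qquad\qquad\frac n{K_n}\sum_{m_n(\theta)=0}p(\theta)\to\sigma.\tag{5}$$

By (5), a dish chosen at random among those tried $m$ times is tried next with probability asymptotic to $(m-\sigma)/n$, and the expected number of new dishes is asymptotic to $\sigma K_n/n$. To first order these are the two rules of the stable-beta IBP. We now allow an arbitrary prior.

**Corollary 5.** *Let the finite plates be exchangeable. The events that statements 1, 2 and 3 hold along the sample path, with possibly random $m$, $q$ and $\sigma$, each agree almost surely with the event that the directing measure satisfies the strong form of statement 4. Almost surely on this event, for each $m\ge1$ and for $\theta$ chosen uniformly among the dishes with $m_n(\theta)=m$, the law of $np(\theta)$ given $Z_1,\dots,Z_n$ converges to $\mathrm{Gamma}(m-\sigma,1)$.*

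*Proof.* The three events and their limits are invariant under finite permutations of the customers. Given the directing measure they are therefore deterministic, by the Hewitt–Savage law, and Theorem 3 applies.

Let $A$ be the common event and $R_n\in[0,1]$ the left side of (4). Both $A$ and $\sigma$ are determined by the sequence of plates. By dominated convergence for conditional expectations, $\mathbb E(R_n1_A\mid Z_1,\dots,Z_n)$ converges on $A$ to the right side of (4). Also $\mathbb P(A^c\mid Z_1,\dots,Z_n)\to0$ on $A$. ∎

### 3.2 From One Proportion to Heaps' Law

Assume the weak form of statement 1. Let the number of customers be $\mathrm{Poisson}(t)$, independently of the plates, and write $K$, $K_j$ and $m(\theta)$ for the counts in this sample. Limits are as $t\to\infty$. We work on the event $K\ge1$, whose probability tends to one.

Fix $u\in(0,1)$ and keep each plate independently with probability $u$. The kept and discarded plates form independent samples with $\mathrm{Poisson}(ut)$ and $\mathrm{Poisson}((1-u)t)$ customers. Let $K^u$ and $K^u_j$ be the counts in the kept sample, and let $\mathbb E_*$ denote expectation given the full sample. Define

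$$h_t(u)=\frac{\mathbb E_*K^u}{K}=1-\sum_j\frac{K_j}{K}(1-u)^j\in[u,1],\qquad D=K_m^u-qK^u.$$

Since $|D|\le K^u\le K$, the hypothesis gives

$$\mathbb E(D/K)^2\to0.\tag{6}$$

Differentiating $h_t$ shows that $\mathbb E_*D/K=\mathcal Lh_t(u)$, where

$$\mathcal Lf(u)=\frac{(-1)^{m+1}}{m!}u^mf^{(m)}(u)-qf(u).$$

Thus $\mathcal Lh_t(u)\to0$ in probability.

**Step 1: no plate holds a positive share of the dishes with a given count.** Put

$$r_{ij}=\#\{\theta\in Z_i:m(\theta)=j\}/K,$$

so that $\sum_jr_{ij}\le1$. Keeping plate $i$ instead of discarding it changes $\mathbb E_*D/K$ by $\sum_jr_{ij}\gamma_u(j)$, where

$$\gamma_u(j)=\mathbb P(B=m-1)-\mathbb P(B=m)-q\,\mathbb P(B=0),\qquad B\sim\mathrm{Binomial}(j-1,u).$$

Bessel's inequality for the independent indicators of being kept, together with (6), gives

$$u(1-u)\sum_i\Big(\sum_jr_{ij}\gamma_u(j)\Big)^2\le\mathbb E_*(D/K)^2\to0\quad\text{in probability}.\tag{7}$$

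Fix $j_0$ and $\varepsilon>0$. The set of nonnegative sequences $r$ with $\sum_jr_j\le1$ and $r_{j_0}\ge\varepsilon$ is compact under pointwise convergence. Each map $r\mapsto\sum_jr_j\gamma_u(j)$ is continuous on this set, because $\gamma_u(j)\to0$ as $j\to\infty$. For fixed $r$, dominated convergence gives

$$\lim_{u\to0}\sum_jr_j\gamma_u(j)=(1_{\{m=1\}}-q)\sum_jr_j\ne0.$$

By compactness there are finitely many values $u_l$ such that $\max_l|\sum_jr_j\gamma_{u_l}(j)|$ is bounded away from zero on the set. Applying (7) at these values shows that $\max_ir_{ij_0}\to0$ in probability.

**Step 2: a law of large numbers.** Let $\rho=\sqrt{1-u}$. The events that $\theta$ and $\theta'$ are absent from the kept sample are conditionally independent unless the two dishes share a plate. In every case their covariance is at most $\rho^{m(\theta)+m(\theta')}$. With $s_i=\sum_jr_{ij}\rho^j$ we obtain

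$$\frac{\mathrm{var}_*K^u}{K^2}\le\sum_is_i^2\le\max_is_i\cdot\sum_j\frac{K_j}{K}j\rho^j.$$

The last sum is bounded, and $\max_is_i\to0$ in probability by Step 1. Hence $K^u/K-h_t(u)\to0$ in probability.

For $u=\frac12$ this applies to both the kept and the discarded sample, so the ratio of their numbers of dishes tends to one. Let $a(t)$ be the least median of $K$, which is nondecreasing in $t$. Lemma 1 gives

$$K/a(t)\to1,\qquad h_t(u)-a(ut)/a(t)\to0\qquad\text{in probability}.\tag{8}$$

**Step 3: the limiting equation.** By (8) and Helly's theorem, every sequence tending to infinity has a subsequence $t_k$ along which

$$a(st_k)/a(t_k)\to f(s)\quad(s>0),\qquad\min(1,s)\le f(s)\le\max(1,s).$$

Fix $S>0$. For each $u\in(0,1)$ we have $h_{St_k}(u)\to f(Su)/f(S)$ and $\mathcal Lh_{St_k}(u)\to0$ in probability. We can therefore choose one realization of each $h_{St_k}$ so that both limits hold for all rational $u$.

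These polynomials are bounded by 2 on the complex disc $|u-1|<1$. By Vitali's theorem they converge locally uniformly there, with their derivatives, to an analytic solution of $\mathcal Lh=0$. Since $f$ is monotone, $f(Su)=f(S)h(u)$ for all $u\in(0,1)$. The operator $\mathcal L$ commutes with scaling and $S$ is arbitrary, so $f$ is smooth and $\mathcal Lf=0$ on $(0,\infty)$.

**Step 4: its positive solutions.** Regard (1) as a polynomial in a complex variable. Then $\mathcal Ls^z=(\zeta_m(z)-q)s^z$, so

$$f(e^y)=\sum_zP_z(y)e^{zy},$$

where the $P_z$ are nonzero polynomials and the exponents $z$ are among the roots of $\zeta_m(z)=q$.

Let $\beta_-$ and $\beta_+$ be the least and greatest real parts of the exponents. As $y\to\infty$ we have $f(e^y)=y^de^{\beta_+y}(Q(y)+o(1))$ for some $d\ge0$ and some nonzero real trigonometric polynomial $Q$. Since $f>0$ and $Q$ is almost periodic, $Q\ge0$. Its mean is then positive, so $\beta_+$ is itself an exponent. The bound $f(s)\le s$ for $s\ge1$ gives $\beta_+\le1$.

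Letting $y\to-\infty$ shows likewise that $\beta_-$ is an exponent and that $\beta_-\ge0$. Since $\zeta_m(0)=0$ and $\zeta_m(1)=1_{\{m=1\}}$ differ from $q$, both $\beta_\pm$ lie in $(0,1)$.

On $(0,1)$ the function $\log\zeta_m$ has strictly negative second derivative. For $x\in[\beta_-,\beta_+]$ and $y\ne0$, comparing the factors of (1) therefore gives

$$|\zeta_m(x+iy)|>\zeta_m(x)\ge q.$$

So all exponents are real. By the same concavity, $\zeta_m=q$ has in $(0,1)$ either one root $\sigma$, of multiplicity at most two, or two simple roots $\sigma_1<\sigma_2$.

In the first case positivity excludes a term $s^\sigma\log s$. Every limit $f$ is then $s^\sigma$, and $a\in\mathrm{RV}_\sigma$. In the second case positivity gives

$$f(s)=(1-w)s^{\sigma_1}+ws^{\sigma_2}\quad\text{for some }w\in[0,1].\tag{9}$$

**Step 5: only one exponent survives.** In the second case define $w(t)$ by

$$a(2t)/a(t)=(1-w(t))2^{\sigma_1}+w(t)2^{\sigma_2}.$$

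Convergence of monotone functions to a continuous limit is locally uniform. So if $t_k$ has the limit (9) and $\lambda_k\to\lambda\in(0,\infty)$, then

$$w(\lambda_kt_k)\to R_\lambda(w):=\frac{w\lambda^{\sigma_2}}{(1-w)\lambda^{\sigma_1}+w\lambda^{\sigma_2}}.$$

This function is nondecreasing in $w$ and $\lambda$. Given $\varepsilon\in(0,\frac12)$, choose $\Lambda>1$ with $R_\Lambda(\varepsilon)>1-\varepsilon$. Arguing along subsequences, we find that for all large $t$,

$$w(t)\ge\varepsilon\quad\Longrightarrow\quad w(\lambda t)\ge1-\varepsilon\ \text{ for all }\lambda\in[\Lambda,\Lambda^2].$$

By iteration, $w(t)\ge\varepsilon$ at one large $t$ implies $w\ge1-\varepsilon$ on $[\Lambda t,\infty)$. Hence either $w(t)\to0$ or $w(t)\to1$. Again $a\in\mathrm{RV}_\sigma$ for a root $\sigma\in(0,1)$.

With probability tending to one, $n$ lies between a $\mathrm{Poisson}((1-\varepsilon)n)$ and a $\mathrm{Poisson}((1+\varepsilon)n)$ variable. So (8) gives $K_n/a(n)\to1$ in probability, which proves statement 3. ∎

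The argument used only $q>0$ and $q\ne1_{\{m=1\}}$. Since it produces a root of $\zeta_m=q$ in $(0,1)$, it also rules out $q=1$ when $m\ge2$. Thus, if all the proportions converge to constants, the limits are $\zeta_m(\sigma)$ for some $\sigma\in[0,1]$. Moreover, a constant limit for the proportion of dishes tried twice can never exceed $1/8$.

### 3.3 From Heaps' Law to the Frequencies

Assume the weak form of statement 3. Let $K_n'$ count the dishes of customers $n+1,\dots,2n$. By exchangeability $K_{2n}/K_n$ and $K_{2n}/K_n'$ both tend to $2^\sigma$. Lemma 1 gives $K_n/a_n\to1$ in probability for the medians $a_n$, and then $a\in\mathrm{RV}_\sigma$. By Lemma 2 there is no dust and $b_n\sim a_n/\Gamma(1-\sigma)$.

Since $K_n\ge\max_{i\le n}N_i$, we always have

$$1-e^{-nG(y)}\le\mathbb P(K_n>y).\tag{10}$$

Hence $nG(2a_n)\to0$. For a small $\delta>0$ we have $2a_{\lfloor\delta n\rfloor}\le b_n$ eventually, so $nG(b_n)\to0$. This proves the weak form of statement 4.

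Now assume the strong form of statement 1 or 3. The conclusions just proved still hold. Suppose that $\sum_nG(b_n)=\infty$. For any $C$ there is an integer $L$ with $Ca_n\le b_{Ln}$ eventually. As $G(b_n)$ is nonincreasing, $\sum_nG(Ca_n)=\infty$. The independent events $A_n=\{N_n>Ca_n\}$ therefore occur infinitely often.

The event $B_n=\{K_{n-1}\le2a_n\}$ is independent of $(A_j)_{j\ge n}$, and $\mathbb P(B_n)\to1$. Splitting according to the last $A_j$ that occurs gives

$$\mathbb P\Big(\bigcup_{j=n}^M(A_j\cap B_j)\Big)\ge\inf_{j\ge n}\mathbb P(B_j)\;\mathbb P\Big(\bigcup_{j=n}^MA_j\Big).$$

So $A_n\cap B_n$ occurs infinitely often almost surely. Since $C$ is arbitrary, $\limsup K_n/K_{n-1}=\infty$. This contradicts statement 3. It also contradicts statement 1, because $K_{n,1}\ge K_n-K_{n-1}$ then gives $\limsup K_{n,1}/K_n=1$. ∎

### 3.4 Random Limits

Outside the class of Theorem 3, the number of dishes may fluctuate on the scale of its own size. The next theorem makes no assumption on the normalization.

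**Theorem 6.** *Let the finite plates be iid. Suppose that, for some constants $a_n>0$, $K_n/a_n$ converges in law to a finite nonconstant $X$. Then there are $\tau,\kappa\in(0,\infty)$ such that*

$$G\in\mathrm{RV}_{-\tau},\qquad nG(a_n)\to\kappa,\qquad a\in\mathrm{RV}_{1/\tau},\qquad\mathbb P(X>x)\sim\kappa x^{-\tau}\quad(x\to\infty).$$

*No proportion $K_{n,m}/K_n$ converges in probability to a constant in $(0,1)$.*

*If $\tau>1$, put $\sigma=1/\tau$ and $\mu=\mathbb EX/\Gamma(1-\sigma)$. Then there is no dust, $b_n\sim\mu a_n$, and $X$ is dominated in convex order by $\mu W^{-\sigma}$, where $W$ is a standard exponential variable.*

For nested plates $\{1,\dots,N_i\}$, $K_n$ is the maximum of the $N_i$. For plates of dust it is their sum. The theorem thus contains, for integer variables, the necessity of regular variation for attraction to a Fréchet law [18] and to a positive stable law [19].

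*Proof.* Write $T(x)=\mathbb P(X>x)$, and let $g_-(x)$ and $g_+(x)$ be the lower and upper limits of $nG(xa_n)$.

*Growth of $a_n$.* The almost sure limit of $K_n$ is deterministic. It must be infinite since $X$ is nonconstant, so $a_n\to\infty$. Exchangeability gives $\mathbb E[(K_{n+1}-K_n)/K_{n+1}]\le1/(n+1)$. By convergence of types, $a_{n+1}/a_n\to1$.

Choose continuity points $0<x_1<x_2$ of $T$ and an integer $L$ with $\mathbb P(X\le x_2)^L<\mathbb P(X\le x_1)$. Since $K_{Ln}$ is at least the maximum of $L$ independent copies of $K_n$, we have $x_1a_{Ln}\ge x_2a_n$ for large $n$. Consequently

$$g_-(xx_2/x_1)\ge g_-(x)/L.\tag{11}$$

*Large plates must occur.* Suppose that $g_-(x)=0$ for all $x>0$. Then $nG(\varepsilon_na_n)\to0$ along a subsequence, for some $\varepsilon_n\to0$. Replace the plates larger than $\varepsilon_na_n$ by empty plates. The resulting count $K'$ equals $K_n$ with probability tending to one.

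Let $\Delta_i$ be the decrease in $K'$ when plate $i$ is emptied. Then $\Delta_i\le\varepsilon_na_n$ and $\sum_i\Delta_i\le K'$. The Efron–Stein inequality [20] gives

$$\mathrm{var}\,K'\le\mathbb E\sum_i\Delta_i^2\le\varepsilon_na_n\,\mathbb EK'.$$

By Chebyshev's inequality and tightness, $\mathbb EK'/a_n$ is bounded. The variance of $K'/a_n$ then tends to zero, so $X$ is constant, a contradiction.

Thus $g_-$ is positive somewhere. By (11) and (10), both $g_-(x)$ and $T(x)$ are at least $C^{-1}x^{-C}$ for $x\ge1$, for some $C$.

*Large counts come from one plate.* Let $0<\delta<1$. Suppose that $K_n>y$ and that no plate exceeds $(1-\delta)y$. When the count first passes $\delta y/2$ it is at most $y-\delta y/2$, so the later plates contain more than $\delta y/2$ dishes. As in [16], independence gives

$$\mathbb P(K_n>y)\le nG((1-\delta)y)+\mathbb P(K_n>\delta y/2)^2.$$

With (10), this yields at continuity points of $T$

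$$1-e^{-g_+(x)}\le T(x)\le g_-((1-\delta)x)+T(\delta x/4)^2.\tag{12}$$

For every $\Lambda>1$ we have $\liminf_{x\to\infty}T(x/\Lambda)^2/T(\Lambda x)=0$. Otherwise $T(\Lambda^2x)\le CT(x)^2$ for large $x$, and iteration would contradict the polynomial lower bound. Choose $y_k\ge k$ with $T(y_k/k)^2\le T(ky_k)/k$.

Given $0<s<s'$, apply (12) with $\delta=(s'-s)/(s'+s)$ at a continuity point between $(s+s')y_k/2$ and $s'y_k$. The squared term is negligible compared with $T$ at that point. Hence

$$\limsup_{k\to\infty}\frac{g_+(s'y_k)}{g_-(sy_k)}\le1.\tag{13}$$

*Regular variation.* Let $U_-(\lambda)$ and $U_+(\lambda)$ be the lower and upper limits of $G(\lambda y)/G(y)$ as $y\to\infty$. For fixed $x>0$ and $\rho>1$, every large $y$ lies in some interval $[xa_n,\rho xa_n]$ with $n$ large. Taking $x=y_k$ and $x=\rho^2y_k$, we get for large $k$

$$U_+(\lambda')\le\frac{g_+(\lambda'y_k)}{g_-(\rho y_k)}<\infty,\qquad U_-(\lambda)\ge\frac{g_-(\lambda\rho^3y_k)}{g_+(\rho^2y_k)}>0.$$

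If $\lambda'>\lambda\rho^3$, two applications of (13) give $U_+(\lambda')\le U_-(\lambda)$. So $U_-=U_+$ at every continuity point of the monotone function $U_+$, and $G\in\mathrm{RV}_{-\tau}$ for some $\tau\ge0$.

It follows that $g_\pm(x)=x^{-\tau}g_\pm(1)$. Letting $s'/s\to1$ in (13) shows that $g_-(1)=g_+(1)=\kappa\in(0,\infty)$. The left inequality in (12) forces $\tau>0$, and inversion gives $a\in\mathrm{RV}_{1/\tau}$.

By right continuity, (12) now holds for all $x$. With $\delta=\frac12$ it shows that $\phi(x)=x^\tau T(x)$ satisfies $\phi(x)\le2^\tau\kappa+\phi(x/8)/2$ for large $x$. So $\phi$ is bounded and the squared term in (12) is $O(x^{-2\tau})$. Letting $x\to\infty$ and then $\delta\to0$ gives $\phi(x)\to\kappa$.

*The remaining claims.* A proportion converging to a constant in $(0,1)$ would make $X$ constant, by Theorem 3. If $\tau>1$, Lemma 2 gives the statements about dust and $b_n$.

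For the convex order, rank the dishes by frequency. For each integer $k\ge0$, $(K_n-k)_+$ is at most the number of tried dishes of rank above $k$. Equality holds for the nested plates $\{\theta:p(\theta)>V_i\}$, where the $V_i$ are iid uniform, and these plates have the same frequencies. Their count is $\tilde K_n=b(1/\min_{i\le n}V_i)$.

Thus $\mathbb E(K_n-y)_+\le\mathbb E(\tilde K_n-y)_+$ for integer $y\ge0$, and by linear interpolation for all $y\ge0$, with equality at zero. Since $\tilde K_n/a_n$ converges in law to $\mu W^{-\sigma}$, the uniform integrability in Lemma 2 lets us pass to the limit. ∎

## 4 Word Occurrence Models with Dependent Words

We now read customers as documents and dishes as words. A simple example shows that the three modes of convergence above are distinct.

Let a document contain word $k$ of a general vocabulary with probability $k^{-1/\sigma}$, independently over $k$. Independently, let it contain the first $L$ words of a separate technical vocabulary, where $\mathbb P(L\ge k)=\varepsilon_kk^{-1/\sigma}$. The number of general words has all moments.

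If $1\ge\varepsilon_k\downarrow0$, then $b_n\sim n^\sigma$ and the weak form of Theorem 3 holds. The strong form holds exactly when $\sum_k\varepsilon_k/k<\infty$. If $\varepsilon_k\equiv1$, the frequencies still follow a power law, but $K_n/n^\sigma$ converges in law to $\Gamma(1-\sigma)+W^{-\sigma}$, and Zipf's law fails.

Teh and Görür fitted their model to newsgroups by maximum likelihood and obtained exponents near $0.47$ [2]. The next result shows that the fitted exponent is meaningful for dependent words too.

**Proposition 7.** *Suppose that the strong form of Theorem 3 holds with exponent $\sigma$. Let $\hat\sigma_n$ be the exponent obtained by maximizing the stable-beta IBP likelihood over $\alpha>0$ and over $(s,c)$ in a compact subset of $\{0<s<1,\ c>-s\}$ that contains a point with $s=\sigma$. Then $\hat\sigma_n\to\sigma$ almost surely.*

*Proof.* By [2, equation (10)], the likelihood is proportional to $e^{-\alpha\Psi_n}\prod_m(\alpha\lambda_{n,m})^{K_{n,m}}$, where

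$$\lambda_{n,m}=\binom nm\frac{\Gamma(m-s)\Gamma(n-m+c+s)\Gamma(1+c)}{\Gamma(1-s)\Gamma(c+s)\Gamma(n+c)},\qquad\Psi_n=\sum_{i=1}^n\frac{\Gamma(1+c)\Gamma(i-1+c+s)}{\Gamma(i+c)\Gamma(c+s)}.$$

Maximizing over $\alpha$ leaves the criterion $\sum_m(K_{n,m}/K_n)\log\pi_{n,m}$, with $\pi_{n,m}=\lambda_{n,m}/\Psi_n$. By Stirling's formula, uniformly on the parameter set, $\pi_{n,m}\to\zeta_m(s)$ for fixed $m$, and

$$\pi_{n,m}\asymp m^{-1-s}\Big(\frac{n-m+1}{n}\Big)^{c+s-1}\qquad(1\le m\le n).$$

The fraction lies in $[1/m,1]$, so $|\log\pi_{n,m}|\le C(1+\log m)$.

To control large $m$, let $b_i^*=\max(b_i,1)$. Choose $C$ so that $A=\{K_i\le Cb_i^*\text{ for all }i\}$ has probability above $0.9$. Let $\mathcal E_n$ consist of the events invariant under permutations of the first $n$ customers. By reverse martingale convergence and the Hewitt–Savage law, almost surely $\mathbb P(A\mid\mathcal E_n)>0.9$ for all large $n$.

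Given $\mathcal E_n$, a dish with $m_n(\theta)\ge l$ is missed by the first $\lceil n/l\rceil$ customers with probability at most $1/e$. So these customers try at least half of all such dishes with conditional probability at least $1-2/e>0.1$. This event must meet $A$. With Potter's bound we obtain, for all large $n$ and all $l\le n$,

$$\sum_{m\ge l}K_{n,m}\le2Cb^*_{\lceil n/l\rceil}\le C'K_n\,l^{-\sigma/2}.$$

The criterion therefore converges uniformly to $\sum_m\zeta_m(\sigma)\log\zeta_m(s)$. Each $\zeta(s)$ is a probability distribution, so by Gibbs' inequality this continuous function of $s$ has its unique maximum at $\sigma$. ∎

For partitions, estimation of the Pitman–Yor discount under a regularly varying population is studied in [21].

## 5 Discussion

We have characterized the exchangeable feature allocations that share the power laws of the stable-beta IBP. Convergence of one proportion to a value in $(0,1)$ is enough, and dependence between dishes enters the criterion only through the tail of the plate size. The results apply equally to edge exchangeable multigraphs and hypergraphs, with edges as plates and vertices as dishes. There they show that an almost sure limit of the degree proportions, unless it is zero or concentrated at degree one, must be (1).

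The exclusion of a zero limit is needed. Give each customer one dish of dust and, independently for each $j$, a fixed bundle of $B_j=2^{j^2}$ further dishes with probability $j^{-1/2}/B_j$. By the Borel–Cantelli lemmas, for each $L$ only finitely many bundles $j$ occur three or more times among the first $LB_j$ customers. Infinitely many occur exactly twice among the first $B_j$, before any larger bundle appears. So almost surely $K_{n,3}/K_n\to0$ while $\limsup K_{n,2}/K_n\ge1/3$.

Several questions remain. Theorem 4 averages over dishes with a given count, and patterns of co-occurrence may carry further information about an individual dish. Theorem 6 gives necessary conditions for a random limit, but does not list all possible limit laws. We have also not treated fluctuations around the limits in Theorem 3.

## A Derivation of the Laws of Large Numbers

Assume statement 4 of Theorem 3. Its strong form implies its weak form, since $G(b_n)$ is monotone. We prove statements 2 and 3, the limit of $K_n/b_n$, and Theorem 4. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$.

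**Truncation.** Fix $r>2$ with $r\sigma>1$, and put $\eta_n=n\,\mathbb E\min(N/b_n,1)^r$. Let $B_j=b(2^j)$, and choose $j_0$ with $B_{j_0}>0$. For $k\ge j_0$,

$$\min(N,B_k)^r\le B_{j_0}^r+\sum_{j_0\le j<k}B_{j+1}^r1_{\{N>B_j\}}.$$

By Potter's bound there is $\epsilon>0$ such that, for large $k$ and $2^{k-1}<n\le2^k$,

$$\eta_n\le C2^{-\epsilon k}+C\sum_{j_0\le j<k}2^{-\epsilon(k-j)}\,2^jG(B_j).$$

Hence $\eta_n\to0$. In the strong form $\sum_j2^jG(B_j)<\infty$, so $\eta_n$ is summable along $n_k=\lceil\lambda^k\rceil$, over large $k$, for every $\lambda>1$.

The probability that one of the first $n$ plates exceeds $b_n$ is at most $nG(b_n)\le\eta_n$. Moreover, for every $y>0$,

$$n\,\mathbb E(N;N>b_n)\le nG(b_n)\,b(n/y)+n\sum_{p(\theta)\le y/n}p(\theta).$$

Using (3) and letting $y\to0$ gives

$$n\,\mathbb E(N;N>b_n)=o(b_n).\tag{14}$$

**A martingale bound.** Let $d_1,\dots,d_n$ be martingale differences such that, almost surely,

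$$|d_i|\le2,\qquad\sum_i\mathbb E(|d_i|\mid\mathcal F_{i-1})\le A,\qquad\sum_i\mathbb E(|d_i|^r\mid\mathcal F_{i-1})\le2^r\eta_n.$$

Hölder's inequality gives $\sum_i\mathbb E(d_i^2\mid\mathcal F_{i-1})\le C\eta_n^{1/(r-1)}$. Rosenthal's inequality [22, Theorem 2.12] states that for $s\ge2$,

$$\mathbb E\Big|\sum_id_i\Big|^s\le C_s\Big\{\mathbb E\Big(\sum_i\mathbb E(d_i^2\mid\mathcal F_{i-1})\Big)^{s/2}+\sum_i\mathbb E|d_i|^s\Big\}.$$

Taking $s=2(r-1)\ge r$ and applying Markov's inequality, we obtain

$$\mathbb P\Big(\Big|\sum_id_i\Big|>\delta\Big)\le C(A,r,\delta)\,\eta_n.\tag{15}$$

**Counts and frequencies.** For $j\ge1$ and $0<y\le\infty$ define

$$V_n(y,j)=\#\{\theta:np(\theta)\le y,\ m_n(\theta)\ge j\},\qquad v(y,j)=\int_0^y\mathbb P(\mathrm{Poisson}(x)\ge j)\,\sigma x^{-\sigma-1}dx.$$

We claim that

$$V_n(y,j)/b_n\to v(y,j).\tag{16}$$

First let $y<\infty$. The measure $b_n^{-1}\sum_\theta\delta_{np(\theta)}$ gives $(x,\infty)$ a mass tending to $x^{-\sigma}$. The Poisson approximation to the binomial is uniform for bounded $np(\theta)$, and (3) controls small values of $np(\theta)$. Hence $\mathbb EV_n(y,j)/b_n\to v(y,j)$.

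Let $V'$ be the value of $V_n(y,j)$ after all plates larger than $b_n$ are emptied. It differs from $V_n(y,j)$ with probability at most $\eta_n$, and by (14) the means differ by $o(b_n)$. Emptying plate $i$ decreases $V'/b_n$ by an amount between zero and

$$Y_i=b_n^{-1}\,\#\{\theta\in Z_i:np(\theta)\le y\}\,1_{\{N_i\le b_n\}}\le\min(N_i/b_n,1).$$

So the Doob martingale of $V'/b_n$ has differences $|d_i|\le Y_i+\mathbb EY_i$. By (3), $n\mathbb EY_1$ is bounded, and (15) applies. This proves (16) in probability and, in the strong form, almost surely along each sequence $n_k$.

For large $k$ and $n_k\le n\le n_{k+1}$,

$$V_{n_k}(y/\lambda^2,j)\le V_n(y,j)\le V_{n_{k+1}}(\lambda^2y,j).$$

Letting $\lambda\downarrow1$ gives almost sure convergence of the full sequence. The case $y=\infty$ follows from

$$0\le V_n(\infty,j)-V_n(y,j)\le b(n/y)\sim y^{-\sigma}b_n.$$

Integration by parts gives $v(\infty,j)=\Gamma(j-\sigma)/(j-1)!$. Taking differences in $j$ in (16), we find

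$$K_n/b_n\to\Gamma(1-\sigma),\qquad K_{n,m}/b_n\to\sigma\Gamma(m-\sigma)/m!.$$

These limits prove statements 2 and 3. The same differences at finite $y$ prove (4).

**Prediction.** Fix $j\ge1$ and put

$$H_n=\sum_\theta\min(m_n(\theta),j),\qquad M_n=\sum_{m_n(\theta)<j}p(\theta),\qquad Q_n=\sum_{i=0}^{n-1}M_i.$$

Then $\mathbb E(H_i-H_{i-1}\mid\mathcal F_{i-1})=M_{i-1}$. By (16), $H_n/b_n\to h_j:=\sum_{l=1}^jv(\infty,l)$.

Define

$$Y_i=b_n^{-1}(H_i-H_{i-1})1_{\{N_i\le b_n\}},\qquad\mu_i=\mathbb E(Y_i\mid\mathcal F_{i-1}),\qquad S_i=\mu_1+\dots+\mu_i.$$

Again $0\le Y_i\le\min(N_i/b_n,1)$. Since $S_i$ is predictable, (15) applies to $d_i=(Y_i-\mu_i)1_{\{S_i\le h_j+3\}}$.

Suppose that $|\sum_id_i|\le\delta<1$, that no plate exceeds $b_n$, and that $H_n/b_n\le h_j+1$. Then $S_n\le h_j+3$. Otherwise the stopped sum of the $\mu_i$ would exceed $h_j+2$, while that of the $Y_i$ is at most $h_j+1$. Hence $|H_n/b_n-S_n|\le\delta$.

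By (14), $Q_n/b_n-S_n$ tends to zero uniformly over outcomes. Thus $Q_n/b_n\to h_j$ in probability. In the strong form this holds almost surely along each $n_k$, and hence along the full sequence because $Q_n$ is monotone.

Since $M_n$ is nonincreasing, for $\lambda>1$ we have

$$\frac{Q_{\lceil\lambda n\rceil}-Q_n}{\lceil\lambda n\rceil-n}\le M_n\le\frac{Q_n-Q_{\lfloor n/\lambda\rfloor}}{n-\lfloor n/\lambda\rfloor}.$$

Letting $n\to\infty$ and then $\lambda\downarrow1$ gives $nM_n/b_n\to\sigma h_j$. Taking differences in $j$, we conclude that for every $m\ge0$,

$$\frac n{b_n}\sum_{m_n(\theta)=m}p(\theta)\to\frac{\sigma\,\Gamma(m+1-\sigma)}{m!}.$$

Dividing by the limits of $K_{n,m}/b_n$ and $K_n/b_n$ proves (5). ∎
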